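# The Price of Overfitting in Optimistic Reinforcement Learning: Tight Bounds for UCRL-V

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic learner plans on the samples that define its confidence sets, so its value function can fit their noise. We determine what this costs for UCRL-V in communicating Markov decision processes, for any planner that meets the stopping rule of value iteration. If the statistical and planning errors add up to $v\cdot DSA$, the regret is $\tilde O(DSA\,\Phi(S,v))$, where $\Phi(S,v)=\sup_j (S^{F_{2j}}v)^{1/F_{2j+1}}$ and $F_j$ are the Fibonacci numbers. In particular, the unmodified algorithm has regret $\tilde O(\sqrt{DSAT}+(DS^{5/3}A)^{3/4}T^{1/4})$ without knowing $D$. This proves that it is minimax optimal for large $T$ and improves on the $S^2A$ terms of published bounds. We also prove matching lower bounds over planners. They show that planning error is amplified: a total of $\tilde O(DSA)$ can cause regret $DS^{\varphi-o(1)}A$, where $\varphi=1.618\ldots$ is the golden ratio.

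## 1 Introduction

**Reinforcement Learning.** A model-based learner estimates its environment and then optimises against the estimate. The resulting value function depends on the estimation errors and may line up with them. Regret analyses usually pay for this with a factor $\sqrt S$ or an additive term proportional to $S^2A$. We ask how much of that price is real.

**Finite communicating MDP.** The MDP has at most $S$ states and $A$ actions. Playing the pair $i=(s,a)$ yields a reward in $[0,1]$ with mean $r_i$ and a next state with law $p_i$. For a function $f$ on states, $p_if$ and $\mathrm{Var}_i(f)$ are its mean and variance under $p_i$, and $\mathrm{sp}(f)=\max f-\min f$.

Let $\tau_y(s)$ be the least expected time needed to reach $y$ from $s$. The diameter is $\max_{s,y}\tau_y(s)$, and $D\ge1$ is a finite upper bound on it. There are a gain $g^*$ and a bias $h^*$ with
$$g^*+h^*(s)=\max_a\,(r_{s,a}+p_{s,a}h^*),\qquad \mathrm{sp}(h^*)\le D$$
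(Puterman, 1994; Bartlett and Tewari, 2009). A learner that plays $i_t=(s_t,a_t)$ and receives $R_t$ has $\mathrm{Regret}(T)=\sum_{t\le T}(g^*-R_t)$. Tildes hide powers of $\ln(SAT/\delta)$, where $\delta$ is the failure probability.

**Optimistic Reinforcement Learning.** Jaksch et al. (2010) proved a lower bound $\Omega(\sqrt{DSAT})$ and an upper bound $\tilde O(DS\sqrt{AT})$ for UCRL2. Bernstein intervals give the leading term $S\sqrt{DAT}$ (Fruit et al., 2020). Zhang and Ji (2019) and Boone and Zhang (2024) reached the optimal leading term by estimating and constraining the bias. The best published second-order terms we know of are those of Zamir et al. (2026): $\mathrm{sp}(h^*)S^2A$ when the span is known and $\mathrm{sp}(h^*)^2S^3A$ otherwise. In episodic problems with a separate kernel at each step, Zhang et al. (2024) removed the $S^2$ term using independence between steps, which is unavailable here.

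Tossou, Basu and Dimitrakakis (2019) proposed a simpler method, UCRL-V. It imposes a Bernstein constraint of logarithmic radius on every subset of next states and runs extended value iteration. They stated the bound $\tilde O(\sqrt{DSAT}+DSA)$.

Their proof needs the constraints to hold on level sets of the computed value function. Its union bound treats those sets as fixed, although they depend on the data. Qian et al. (2020) identified a similar problem in another analysis. To our knowledge, the claim for UCRL-V has been neither proved nor refuted.

**Our Contributions.**

- We bound the regret of UCRL-V for every horizon and every planning tolerance (Theorem 1). The published algorithm has regret $\tilde O(\sqrt{DSAT}+(DS^{5/3}A)^{3/4}T^{1/4})$, so the optimal leading term needs no bias estimation, clipping or discounting.
- In the worst case over MDPs of diameter $D$, this bound is at least as good as those above, up to logarithms. It is polynomially better for $DS^{5/3}A\ll T\ll DS^3A$.
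- We prove matching lower bounds over planners that meet the stopping rule (Theorem 4). The exponent $5/3$ is exact when planning is as accurate as the statistics. For noiseless rewards and gain close to one, it falls to the golden ratio as the tolerance shrinks.
- The stated additive term $DSA$ fails for some initialisations of value iteration, even at the published tolerance (Corollary 5).

Our lower bounds concern UCRL-V with a worst-case initialisation. They do not apply to all algorithms, and they do not settle the additive term for the zero initialisation. Unlike those of Zamir et al., our second-order terms use $D$ rather than $\mathrm{sp}(h^*)$.

## 2 Methodology

We recall UCRL-V and specify what we require of its planner. Put $\Lambda=\ln(4SAT/\delta)$ and $L=C_0\Lambda$, where $C_0$ is a sufficiently large absolute constant.

### 2.1 The Set of Plausible MDPs

At the start $t_k$ of episode $k$, pair $i$ has $n_i$ samples, with empirical kernel $\bar p_i$, mean reward $\bar r_i$ and reward variance $\bar\varsigma_i$. Write $n_i^+=\max\{1,n_i\}$. The confidence width is
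$$c_i(x)=\sqrt{\frac{2\lambda x}{n_i}}+\frac{7\lambda}{3(n_i-1)},$$
and it is infinite if $n_i\le1$. We allow any radius $\lambda\in[L,2L]$, which may differ between episodes and between rewards and transitions. This covers the published algorithm run with confidence parameter $e^{-L}$.

Define $\tilde r_i=\min\{1,\bar r_i+c_i(\bar\varsigma_i)\}$. For a nonempty set $B$ of states, define
$$\hat p_i(B)=\min\big\{1,\ \bar p_i(B)+c_i\big(\bar p_i(B)(1-\bar p_i(B))\big)\big\},$$
and put $\hat p_i(\emptyset)=0$. A distribution $q$ is *plausible* for $i$ if $q(B)\le\hat p_i(B)$ for all $B$.

### 2.2 Extended Value Iteration and Its Tolerance

Let $\sigma_i(f)$ be the maximum of $qf$ over plausible $q$. It is monotone and subadditive, and it commutes with adding constants. As Tossou et al. observed, $\hat p_i$ is submodular, so by Fact 5
$$\sigma_i(f)=\min f+\int_{\min f}^{\max f}\hat p_i(\{f>x\})\,dx. \tag{1}$$
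The optimistic operator is $\mathcal Lf(s)=\max_a(\tilde r_{s,a}+\sigma_{s,a}(f))$. A *planner with tolerance* $\epsilon_k\le1$ is any rule that, given the history, returns a function $u$ with
$$\mathrm{sp}(\mathcal Lu-u)\le\epsilon_k. \tag{2}$$
The learner then follows a greedy policy for $u$.

The published planner iterates $\mathcal L$ from zero until (2) holds with $\epsilon_k=1/\sqrt{t_k}$. Every $u$ satisfying (2) is the output of this iteration for some initial vector, namely $u$ itself. Such a $u$ also solves the optimality equation exactly once bonuses in $[0,\epsilon_k]$ are added to the rewards.

### 2.3 Scheduling the Episodes

An episode ends once $\sum_t1/n_{i_t}^+\ge1$, where the sum runs over its rounds. Let $T_k$ be the length of episode $k$, truncated at the horizon. In every episode,
$$\sum_t 1/n_{i_t}^+\le2, \tag{3}$$
and pair $i$ is played at most $n_i^+$ times. Over all episodes, each pair therefore contributes at most $1+\log_2T$ to these sums. Hence there are at most $1+SA(1+\log_2T)$ episodes.

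## 3 Theoretical Analysis

Let $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$. For $x,v\ge1$, put
$$\Phi_j(x,v)=\big(x^{F_{2j}}v\big)^{1/F_{2j+1}},\qquad \Phi(x,v)=\sup_{j\ge0}\Phi_j(x,v).$$
The first terms are $v$, $(xv)^{1/2}$, $(x^3v)^{1/5}$ and $(x^8v)^{1/13}$. Also $\Phi(x,1)=x^{1/\varphi}=x^{\varphi-1}$.

A *reference* is a number $\gamma\le1$ and a function $h$ with $\mathrm{sp}(h)\le D$ such that
$$\Delta_{s,a}:=\gamma+h(s)-r_{s,a}-p_{s,a}h\ge0$$
for all pairs. This forces $\gamma\ge g^*$. We use the references $(g^*,h^*)$ and $(1,0)$.

**Theorem 1 (Upper bound on the regret).** *Fix a reference and a planner, and let*
$$V_T=\sum_{t\le T}\big[\mathrm{Var}(R_t\mid i_t)+\mathrm{Var}_{i_t}(h)\big],$$
$$X=DSA+\sqrt{SA\,V_T}+\sum_k\epsilon_kT_k+(\gamma-g^*)T.$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le CL^5\,DSA\;\Phi\Big(S,\frac{X}{DSA}\Big).$$

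The quantity $X$ is the bound one would expect without overfitting.

**Corollary 2 (The published algorithm).** *If $\epsilon_k\le1/\sqrt{t_k}$, then with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{DSAT}+(DS^{5/3}A)^{3/4}\,T^{1/4}\Big).$$
*The regret is also $\tilde O(\sqrt{SA\,V_T}+\sqrt T+DS^2A)$, where $V_T=\tilde O((1+\mathrm{sp}(h^*))T+D^2)$ is computed for $h^*$.*

**Proof Sketch.** Write $\theta_i(B)=p_i(B)(1-p_i(B))$. Call pair $i$ *$(z,z')$-accurate on $f$* if every level set $B=\{f>x\}$ satisfies
$$|\bar p_i(B)-p_i(B)|\le\sqrt{z\,\theta_i(B)/n_i}+z'/n_i.$$
We shorten $(z,z)$-accurate to *$z$-accurate*, and we count unsampled pairs as accurate. Accuracy on $f$ and on $-f$ are equivalent.

The original analysis needs all pairs to be accurate, with logarithmic $z$, on a data-dependent function. We use the following statement in its place.

**Lemma 3 (One function cannot overfit many pairs).** *With probability at least $1-\delta/8$, for all sample sizes $n_i\le T$, all functions $f$ and all integers $1\le M\le S$, fewer than $M$ pairs fail to be $(L^2S/M,\,L)$-accurate on $f$.*

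The second accuracy parameter has no factor $S$. A direct union bound would not give this.

***Compressing the value function.*** We approximate $u$ from below by a *surrogate* $f$. It records the values of $u$ on about $M$ states and solves the true Bellman equation elsewhere. Its description is short, so it cannot overfit much. The recorded states include those where overfitting is worst.

This extends the one-state absorbing MDP of Agarwal et al. (2020) by a counting argument in the style of sample compression (Littlestone and Warmuth, 1986). Subtracting the reference and bounding variances along the trajectory follow Azar et al. (2017), Fruit et al. (2020) and Zamir et al. (2026). Obtaining optimism from monotonicity follows Zhang et al. (2021).

***Recursing on the residual.*** Let $\mathcal E(M)$ measure the variance of $u-f$ accumulated during an episode, in units of $D^2$. Let $v$ be the episode's share of $X/D$. Comparing $f$ with a finer surrogate that records about $M'$ states gives, up to logarithms,
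$$\mathcal E(M)\lesssim v+M'/M+\sqrt{(S/M)\,\mathcal E(M')}.$$
This is solved by $\Phi(S/M,v)$. For $v=1$, trying $\mathcal E(M)=M'/M=(S/M)^\alpha$ gives $\alpha^2+\alpha=1$. The full proof is in Appendix B.

## 4 Worst-Case Analysis

We now show that the terms of $\Phi$ are attained.

**Theorem 4 (Lower bound on the regret).** *For every integer $\ell\ge1$ there is a constant $c_\ell$ with the following property. Let $A\ge2$, $D\ge c_\ell\ln S$ and $\epsilon\le1$, and suppose that $v=\epsilon T/(DSA)$ lies in $[L^{c_\ell},S]$. Then there are*

- *an MDP with at most $S$ states, $A$ actions, diameter at most $D$, deterministic rewards and $g^*\ge1-\epsilon$, and*
- *a planner with tolerance $\epsilon$ in every episode,*

*such that, with probability at least $1-\delta$, UCRL-V has*
$$\mathrm{Regret}(T)\ge L^{-c_\ell}\min\{T,\ DSA\,\Phi_\ell(S,v)\}.$$

### 4.1 Description of the Environment

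Let $K=\lfloor S/(3\ell+3)\rfloor$ and $H=D/(\ell+2)$. A large parameter $G$ is fixed in Appendix C. The environment has four parts.

- **Layers** $X_0,\dots,X_\ell$ have $K$ states each. In $X_j$ with $j<\ell$, action 1 *exits* to the state $o_j$. Every other action *draws* a uniform state of $X_{j+1}$.
- **Cells** are the states of $X_\ell$. Here action 1, called *stay*, moves to $o_\ell$ with probability $1/G$ and otherwise remains in place. Every other action exits to $o_\ell$.
- **Slow states** are $o_1,\dots,o_\ell$ and $o_*$. Every action advances with probability $1/H$ and otherwise remains in place. The state $o_j$ advances to $o_{j-1}$. The state $o_*$ advances to a balanced binary tree whose leaves are all the layer states.
- **The initial state** is $o_0$. Action 1 leads to a balanced binary tree with leaves $X_0$. The other actions lead to $o_*$.

In both trees, action 1 goes left and the others go right. Staying has reward 1, and all other rewards are 0.

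The planner makes some cells look attractive by *marking* them. It picks a state of $X_0$ and one draw action per state, and marks only the cells reachable through transitions already observed. Drawing then looks like a reliable shortcut past $o_*$, although a fresh draw almost always leaves the observed paths.

Suppose that draw actions in layer $j$ have about $v_j$ samples. The observed paths cover a fraction $v_0\cdots v_{j-1}/S$ of layer $j$, and the learner draws again at about that rate. Hence $v_j/v_{j-1}\approx v_0\cdots v_{j-1}/S$, which gives $v_j\approx v_0^{F_{2j+1}}/S^{F_{2j}}$.

### 4.2 Results and Discussion

**Corollary 5.** *Consider the worst-case regret over planners of tolerance $\epsilon$, in the parameter range of Theorem 4.*

1. *If $\epsilon\ge\sqrt{DSA/T}$, the worst case over all MDPs is $\tilde\Theta(\min\{T,\,S\sqrt{DA\epsilon T}\})$. At $\epsilon=\sqrt{DSA/T}$, this is $\tilde\Theta(\min\{T,(DS^{5/3}A)^{3/4}T^{1/4}\})$.*
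2. *Fix $\eta>0$ and take $\ell$ large enough. The worst case over MDPs with deterministic rewards and $g^*\ge1-\epsilon$ is $\min\{T,\,DSA\,\Phi(S,v)\}$ up to a factor $\tilde O(S^\eta)$.*
3. *The bound $\tilde O(\sqrt{DSAT}+DSA)$ fails for some planner of tolerance $1/\sqrt{t_k}$.*

In the analysis of UCRL2, a tolerance $\epsilon$ adds only $O(\epsilon T)$ to the regret. For UCRL-V, part 1 shows that it can cost the geometric mean of $\epsilon T$ and $DS^2A$. Part 2 with polylogarithmic $v$ gives the exponent $\varphi$. Part 3 shows that no argument using value iteration only through its stopping rule can prove the bound stated by Tossou et al.

## 5 Conclusion

Subset-wise Bernstein constraints give UCRL-V the optimal leading term. They also leave room for the planner to overfit. For horizons up to $DS^2A$, the worst-case cost is polynomially smaller than the usual $S^2A$ term, but it is superlinear in $S$.

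Two questions remain open. One is the exact second-order term for value iteration started at zero. The other is the worst case over all MDPs at tolerances below $\sqrt{DSA/T}$, where our bounds leave a gap.

## A Notations

| Symbol | Meaning |
|---|---|
| $\xi_i(f)=\sigma_i(f)-p_if$ | Optimistic error of pair $i$; subadditive in $f$ |
| $\mathrm{Var}_t$ | Variance under $p_{i_t}$ |
| $w=u-h$ | Planner output minus the reference |
| $d=u-f$ | Residual of a surrogate $f$ |
| $C$ | Absolute constants that do not depend on $C_0$ |

We give each pair an independent i.i.d. sequence of outcomes, whose $n$-th entry is revealed at its $n$-th play. Statements about all sample sizes refer to these sequences, so they cover adaptive sampling.

## B Proofs of Section 3 (Theoretical Analysis)

We assume $D\le T$, since otherwise the bounds exceed $T$.

### B.1 From Subsets to Value Functions

**Lemma 6.** *Suppose that $i$ is $(z,z')$-accurate on $f$, with $L/2\le z,z'\le L^3S$. Then:*

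(a) *Every level set $B$ of $f$ satisfies $\hat p_i(B)-p_i(B)\le C\big(\sqrt{z\theta_i(B)/n_i^+}+z'/n_i^+\big)$.*

(b) *$\xi_i(f)\le C\big(\sqrt{zL\,\mathrm{Var}_i(f)/n_i^+}+z'\,\mathrm{sp}(f)/n_i^+\big)$.*

(c) *If $z=z'=L/2$, then $\xi_i(f)\ge0$.*

*Proof.* Drop the index $i$. If $n\le1$, then $\sigma(f)=\max f$ and all claims are immediate. Otherwise let $\eta=|\bar p(B)-p(B)|$ and $\bar\theta=\bar p(B)(1-\bar p(B))$, so that $|\bar\theta-\theta|\le\eta$.

(a) The confidence width is at most
$$2\sqrt{L(\theta+\eta)/n}+10L/n\le2\sqrt{L\theta/n}+\eta+11L/n.$$
Add $\eta$ and use accuracy.

(b) We may assume $f$ is not constant. Put $y_0=\mathrm{sp}(f)/\sqrt{zn}$. Then
$$\int\sqrt{\theta(\{f>x\})}\,dx\le2\int_0^{\mathrm{sp}(f)}\sqrt{p(|f-pf|\ge y)}\,dy\le2y_0+\sqrt{\ln(zn)\,\mathrm{Var}(f)}.$$
The last step is Cauchy–Schwarz on $[y_0,\mathrm{sp}(f)]$, together with $\int_0^\infty y\,p(|f-pf|\ge y)\,dy=\mathrm{Var}(f)/2$. Now integrate (a) in (1), and use $\ln(zn)\le CL$.

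(c) Accuracy gives
$$\eta\le\sqrt{z(\bar\theta+\eta)/n}+z/n\le\sqrt{z\bar\theta/n}+\eta/2+3z/(2n).$$
Hence $\eta\le\sqrt{2L\bar\theta/n}+3L/(2n)$, which is at most the confidence width. So $\hat p(B)\ge p(B)$ on every level set, and (1) applies. ∎

### B.2 Proof of Lemma 3

A *configuration* consists of $m\le S$ distinct pairs $i_1,\dots,i_m$, sample sizes $n_1,\dots,n_m\in\{1,\dots,T\}$, and nested sets $B_1\subseteq\dots\subseteq B_m$. Write
$$\nu_j=n_j\bar p_{i_j}(B_j),\qquad \mu_j=n_jp_{i_j}(B_j),\qquad y=8\Lambda S/m.$$
Let $\mathcal M$ be the set of numbers $2^a/S\le2T$ with integer $a\ge0$. We claim that, with probability at least $1-\delta/8$, every configuration and every $\mu\in\mathcal M$ with $\mu\ge\max_j\mu_j$ satisfy
$$\min_j|\nu_j-\mu_j|\le C(\sqrt{\mu y}+\Lambda). \tag{4}$$

**Step 1: The case $\mu\ge y$.** There are at most $(SAT)^m(m+1)^S\le e^{2S\Lambda}$ configurations of size $m$. By independence and Fact 1, all $m$ deviations exceed $\sqrt{2\mu_jy}+y$ with probability at most $2^me^{-8S\Lambda}$. A union bound gives (4).

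**Step 2: The case $\mu<y$.** Fix the pairs, their sample sizes and $\mu$. Give each entry $(j,x)$, where $x$ is a state, the count $n_j\bar p_{i_j}(x)$. The total count of a fixed set of entries is a sum of independent indicators.

A *column* is a set $\{(j',x):j'\ge j\}$. Call it *light* if its expected count is at most $\kappa=\sqrt{m\mu\Lambda/S}$, and *heavy* otherwise. Columns with the same $x$ are nested, so the union $\mathcal G_0$ of all light columns has expected count at most $S\kappa$.

The set $\{(j,x):x\in B_j\}$ is a disjoint union of columns, with expected count at most $m\mu$. At most $m\mu/\kappa$ of these columns are heavy. Adding them to $\mathcal G_0$ gives a superset with expected count at most $S\kappa+m\mu$.

There are at most $(Sm+1)^{m\mu/\kappa}\le e^{2S\kappa}$ such supersets. Apply Fact 2 to each with $x=2S\kappa+Cm\Lambda$. A union bound, also over $m$, the pairs, the sample sizes and $\mu$, gives
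$$\sum_j\nu_j\le4S\kappa+2m\mu+Cm\Lambda\le Cm(\sqrt{\mu y}+\Lambda).$$
So some $\nu_j$ is at most $C(\sqrt{\mu y}+\Lambda)$. Since $\mu_j\le\sqrt{\mu y}$, (4) follows.

**Step 3: Conclusion.** Suppose that $M$ pairs fail on $f$. Choose a violating level set for each, and replace it by its complement if its probability exceeds $1/2$. Group the pairs by whether we complemented, and by the least $\mu\in\mathcal M$ with $\mu\ge\mu_j$.

Some group has $m\ge M/(C\Lambda)$ members, and its sets are nested. Its members satisfy $\mu\le2\mu_j+1/S$ and $\mu_j\le2n_j\theta_{i_j}(B_j)$. By (4), one of them has
$$|\nu_j-\mu_j|\le C\Lambda\sqrt{n_j\theta_{i_j}(B_j)S/M}+C\Lambda.$$
For $C_0\ge C$, this contradicts the violation. ∎

### B.3 Surrogates with Short Descriptions

Let $\Gamma$ be the set of multiples of $1/T$ in $[0,3T]$. A *list* $\omega$ is a sequence of distinct states, each with a value in $\Gamma$. Let $\rho\in\Gamma$ with $\rho\ge g^*$. The surrogate $f_{\rho,\omega}$ is the least nonnegative function that takes the listed values and, at unlisted states, satisfies
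$$f(s)=\max\Big\{0,\ \max_a(r_{s,a}-\rho+p_{s,a}f)\Big\}. \tag{5}$$
It exists because iteration from zero is increasing and is bounded by $h^*$ plus a constant. For fixed $\rho$ and $\omega$, it does not depend on the data.

Let $\omega'$ be a second list, and let $f_{<j}$ be the surrogate of the first $j-1$ items of $\omega$. Position $j$ of $\omega$ is *$z$-bad* if some pair at its state, at some sample size up to $T$, fails to be $z$-accurate on one of
$$f_{<j},\qquad f_{<j}-h,\qquad f_{\rho,\omega'}-f_{<j}.$$

**Lemma 7.** *With probability at least $1-\delta/4$, the following hold for all $\rho$, all lists $\omega,\omega'$ of lengths $m\ge1$ and $m'\ge0$, and all positive multiples $z\le SL$ of $L/2$.*

(a) *At most $C\Lambda(m+m')/z$ positions of $\omega$ are $z$-bad.*

(b) *Every pair, at every sample size up to $T$, is $mL$-accurate on $f_{\rho,\omega}-h$.*

*Proof.* Fix $\rho,\omega,\omega',z$. Different positions involve different states, so they are bad independently. By Fact 1, each is bad with probability at most $6SATe^{-z/2}\le e^{-z/4}$. Hence at least $b$ positions are bad with probability at most $2^me^{-bz/4}$. There are at most $e^{C\Lambda(m+m')}$ parameter choices with these lengths, so a union bound gives (a).

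For (b), apply Fact 1 to each of the at most $e^{C\Lambda m}$ choices of $\rho$, $\omega$, pair and sample size. ∎

### B.4 Two Auxiliary Lemmas

**Lemma 8.** *Let $t_0\le t_1$ be bounded stopping times. Let $\Psi$ be a function on states, known at time $t_0$, with span at most $Z$. Suppose that*
$$p_{i_t}\Psi-\Psi(s_t)\ge\alpha_t-\beta_t\qquad(t_0\le t<t_1),$$
*where $\alpha_t,\beta_t\ge0$ are known before the transition. Then $\sum_t\alpha_t\le2\sum_t\beta_t+2ZL$ with probability at least $1-2e^{-L}$.*

*Proof.* The function $\chi=2Z-\Psi+\min\Psi$ takes values in $[Z,2Z]$, and
$$p_{i_t}\chi\le\chi(s_t)\exp\big(\beta_t/Z-\alpha_t/(2Z)\big).$$
So $\chi(s_t)\exp\sum_{t_0\le t'<t}(\alpha_{t'}/(2Z)-\beta_{t'}/Z)$ is a supermartingale. At $t_1$, its exponential factor has expectation at most 2. Apply Markov's inequality. ∎

**Lemma 9.** *Let $x,v\ge1$ and $\phi=\Phi(x,v)$.*

(a) *$\Phi$ is nondecreasing in both arguments, $\Phi(x,v)/v$ is nonincreasing in $v$, and $\phi\le\max\{x,v\}$.*

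(b) *$x\,\Phi(\max\{1,x/\phi\},v)\le\phi^2$.*

(c) *If $v\ge x^{1/3}$, then $\phi=\max\{v,\sqrt{xv}\}$.*

*Proof.* Part (a) holds for each $\Phi_j$.

If $x\le\phi$, part (b) says $xv\le\phi^2$, which is $\Phi_1\le\phi$. Otherwise, the inequality $\Phi_j(x/\phi,v)\le\phi^2/x$ rearranges to $x^{F_{2j+2}}v\le\phi^{F_{2j+3}}$, which is $\Phi_{j+1}\le\phi$.

For (c), let $j\ge2$. Since $2F_{2j+1}-3F_{2j}=F_{2j-3}\ge1$, we have $\Phi_j\le\Phi_1$ at $v=x^{1/3}$. The ratio $\Phi_j/\Phi_1$ decreases in $v$. ∎

### B.5 Proof of Theorem 1

We work on the events of Lemmas 3 and 7 and on two further events. By Facts 1 and 3, each has probability at least $1-\delta/8$.

- **E.1** For all pairs and sample sizes, $0\le\tilde r_i-r_i\le C\big(\sqrt{L\,\mathrm{Var}(R\mid i)/n_i^+}+L/n_i^+\big)$.
- **E.2** Every pair, at every sample size, is $L/2$-accurate on $h$, on $h^*$ and on every $\tau_y$.

Steps 1–6 concern one episode $k$, and sums over $t$ run over its rounds.

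**Step 1: Gain and span of the output.** Normalise $\min u=0$ and let $g=\max(\mathcal Lu-u)$. At a maximiser of $u$ we have $\mathcal Lu-u\le1$, so (2) gives $g\le2$.

For any function $f$, monotonicity gives
$$\mathcal Lf(s)-f(s)\le\mathcal Lu(s)-u(s)\le g\quad\text{at every minimiser $s$ of }u-f. \tag{6}$$
By E.1, E.2 and Lemma 6(c), $\mathcal Lh^*\ge h^*+g^*$. So $g\ge g^*$.

Similarly, for $b>2$, the function $f=-b\tau_y$ has $\mathcal Lf-f\ge b>g$ away from $y$. By (6), $u+b\tau_y$ is minimised at $y$. This holds for every $y$ and every $b>2$, so $0\le u\le2D$.

**Step 2: Reducing the regret to Bellman errors.** For a state $s$ with greedy pair $i$, define
$$e^0(s)=\tilde r_i-r_i+\xi_i(h)_++\epsilon_k+(\gamma-g^*)+1/T,\qquad e(s)=e^0(s)+\xi_i(w)_+.$$
Both are at most $CD$. Let $Y=\sum_te(s_t)$. By (2) and subadditivity,
$$u(s)\le r_i-g+p_iu+e(s)-(\gamma-g^*)-1/T. \tag{7}$$
Subtracting $h(s)=r_i-\gamma+p_ih+\Delta_i$ and using $g\ge g^*$ gives
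$$p_iw-w(s)\ge\Delta_i-e(s). \tag{8}$$
The function $\bar w=w-\min w$ takes values in $[0,3D]$. By (8), it satisfies $p_i\bar w^2-\bar w(s)^2\ge\mathrm{Var}_i(w)-6De(s)$. Lemma 8, applied to $w$ and to $\bar w^2$, gives
$$\sum_t\Delta_{i_t}+\frac1D\sum_t\mathrm{Var}_t(w)\le C(Y+DL). \tag{9}$$

**Step 3: The variance of a residual.** Fix $\rho\in\Gamma\cap(g,g+1/T]$. From now on, a listed state $s$ has the value $\lfloor Tu(s)\rfloor/T$. Call a surrogate $f$ *admissible* if $f\le u$. Its residual $d=u-f$ then takes values in $[0,2D]$, and for greedy pairs
$$p_id-d(s)\ge-e(s). \tag{10}$$
At unlisted states this follows from (5) and (7). At listed states it holds because $d(s)\le1/T\le e(s)$.

Define
$$\mathcal E(f)=\frac1{D^2}\sum_t\Big[\mathrm{Var}_t(d)+\frac{d(s_t)^2}{D^2}\mathrm{Var}_t(w)\Big].$$
To bound it, let $b=6D-\bar w$, which takes values in $[3D,6D]$, and let $\Psi=d^2/b+d^2/D$. Fix $s$ and put $\kappa=d(s)/b(s)\le2/3$. We have the pointwise identity
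$$d^2/b=2\kappa d-\kappa^2b+(d-\kappa b)^2/b,$$
whose last term vanishes at $s$. With (8) and (10), it gives
$$p_i(d^2/b)-(d^2/b)(s)\ge\frac{\mathrm{Var}_i(d+\kappa w)}{6D}-3\kappa e(s).$$
Also $p_id^2-d(s)^2\ge\mathrm{Var}_i(d)-2d(s)e(s)$. Therefore
$$p_i\Psi-\Psi(s)\ge\frac{\mathrm{Var}_i(d+\kappa w)+\mathrm{Var}_i(d)}{6D}-\frac{3d(s)e(s)}D.$$
Now $\kappa^2\mathrm{Var}_i(w)\le2\mathrm{Var}_i(d+\kappa w)+2\mathrm{Var}_i(d)$ and $\kappa\ge d(s)/(6D)$. Since $\mathrm{sp}(\Psi)\le6D$, Lemma 8 gives
$$\mathcal E(f)\le CL+\frac C{D^2}\sum_{t:\ s_t\text{ unlisted}}d(s_t)e(s_t). \tag{11}$$
Listed states are absorbed in the first term, because $d\le1/T$ there.

**Step 4: Building a surrogate from a finer one.** Let $1\le M<M'\le S$, and put $x=S/M$ and $\varrho=\lceil M'/M\rceil$. Let $f'$ be admissible, with at most $2M'$ listed states and residual $d'$.

First list the states of all pairs that are not $(L^2x,L)$-accurate on $d'$. By Lemma 3, there are fewer than $M$. Let $f$ denote the surrogate of the current list. While possible, append an unlisted state having a pair that fails one of these conditions:

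1. It is $L/2$-accurate on $f$ and on $f-h$.
2. It is $\varrho L$-accurate on $f'-f$.

Suppose that the list reached length $2M$. By Lemma 7(a) with $\omega'$ empty, at most $C\Lambda M/L$ states were appended for condition 1. By the same lemma with the list of $f'$, at most $C\Lambda M'/(\varrho L)$ were appended for condition 2. For large $C_0$, these add up to at most $M$, a contradiction. So the process stops with fewer than $2M$ states.

The final $f$ is admissible. Otherwise $u-f$ has a negative minimum at some $s$. This state is unlisted and has $f(s)>0$. By (5), condition 1, E.1 and Lemma 6(c), $\mathcal Lf(s)-f(s)\ge\rho>g$, contradicting (6).

**Step 5: The recursion.** Let $v=\lceil D^{-1}\sum_te^0(s_t)\rceil$, and write $\mathcal E=\mathcal E(f)$ and $\mathcal E'=\mathcal E(f')$. Decompose
$$w=(f-h)+(f'-f)+d',\qquad\text{where } f-h=w-d\ \text{ and }\ f'-f=d-d'.$$
At unlisted states, Step 4 gives accuracy on all three terms. Apply Lemma 6(b), multiply by $d(s_t)\le2D$, and use Cauchy–Schwarz with (3). Summing over rounds at unlisted states,
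$$\begin{aligned}
D^{-2}\textstyle\sum_t d(s_t)\,\xi_{i_t}(f-h)_+&\le C\big(L\sqrt{\mathcal E}+L\big),\\
D^{-2}\textstyle\sum_t d(s_t)\,\xi_{i_t}(f'-f)_+&\le C\big(L\sqrt{\varrho(\mathcal E+\mathcal E')}+L\varrho\big),\\
D^{-2}\textstyle\sum_t d(s_t)\,\xi_{i_t}(d')_+&\le C\big(L^{3/2}\sqrt{x\mathcal E'}+L\big).
\end{aligned}$$
Insert these in (11), use $\varrho\le2x$, and solve for $\mathcal E$. This gives
$$\mathcal E\le C\big(v+L^2\varrho+L^{3/2}\sqrt{x\mathcal E'}\big). \tag{12}$$

By downward induction on $M$, we construct admissible surrogates $f_M$ with at most $2M$ listed states and
$$\mathcal E(f_M)\le C_1L^3\,\Phi(S/M,v). \tag{13}$$
For $M=S$, list every state and use (11).

For $M<S$, put $\phi=\Phi(x,v)>1$ and $M'=\min\{S,\lceil M\phi\rceil\}>M$. Build $f_M$ from $f_{M'}$ by Step 4. We have $v\le\phi$, $\varrho\le2\phi$ and $S/M'\le\max\{1,x/\phi\}$. By Lemma 9(b), $x\mathcal E'\le C_1L^3\phi^2$. So (12) gives $\mathcal E\le C(3+\sqrt{C_1})L^3\phi$, which proves (13) for a large absolute constant $C_1$.

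**Step 6: Bounding one episode.** Put $\phi=\Phi(S,v)$, $M=\min\{S,\lceil\phi\rceil\}$ and $f=f_M$. By (13) and Lemma 9(b), $S\,\mathcal E(f)\le C_1L^3\phi^2$.

Write $w=(f-h)+d$. Every pair is $2ML$-accurate on $f-h$ by Lemma 7(b), or by the same union bound if the list is empty. Every pair is $(L^2S,L)$-accurate on $d$ by Lemma 3. Lemma 6(b), (3) and (9) give
$$\frac YD\le C\Big(v+LM+L\sqrt{M(Y/D+L)}+L^{3/2}\sqrt{S\,\mathcal E(f)}\Big).$$
Hence $Y\le CL^3D\phi$, and (9) gives
$$\sum_t\Delta_{i_t}\le CL^3D\,\Phi(S,v). \tag{14}$$

The integer $v\le CT$ is not known at the start of the episode, whereas Lemma 8 needs a function that is. We therefore build the surrogates for every candidate value of $v$. Each is determined by the history at $t_k$, and we apply Lemma 8 whenever the span bound, admissibility, (8) and (10) hold at that time. Over all episodes there are at most $CST^2$ applications, with total failure probability at most $\delta/8$.

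**Step 7: Summing over episodes.** Let $v_k$ be the value of $v$ in episode $k$, and let $V^{(k)}$ be that episode's part of $V_T$. By E.1, E.2, Lemma 6(b) and (3),
$$Dv_k\le CL\big(D+\sqrt{V^{(k)}}\big)+(\epsilon_k+\gamma-g^*)T_k.$$
There are at most $CSAL$ episodes. With $\bar v=X/(DSA)$, Cauchy–Schwarz gives $\sum_kv_k\le CL^2SA\,\bar v$. By Lemma 9(a), $\Phi(S,v_k)\le(1+v_k/\bar v)\Phi(S,\bar v)$. Summing (14) yields
$$\sum_{t\le T}\Delta_{i_t}\le CL^5DSA\,\Phi(S,\bar v).$$
Finally,
$$\mathrm{Regret}(T)\le\sum_{t\le T}(\gamma-R_t)\le\sum_{t\le T}\Delta_{i_t}+D+\sum_{t\le T}\big[r_{i_t}-R_t+p_{i_t}h-h(s_{t+1})\big].$$
By Fact 4, the last sum is at most $C(\sqrt{LV_T}+LD)\le CLX$ with probability at least $1-\delta/8$. Since $\Phi(S,\bar v)\ge\bar v$, the theorem follows. The failure probabilities add up to at most $7\delta/8$. ∎

### B.6 Proof of Corollary 2

Use the reference $(g^*,h^*)$. Every pair satisfies $p_{s,a}h^*-h^*(s)\le1$. So $\Psi=(\max h^*-h^*)^2$ has drift at least $\mathrm{Var}_t(h^*)-2\,\mathrm{sp}(h^*)$. Lemma 8 on the whole trajectory gives the bound on $V_T$, with failure probability at most $\delta/8$.

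Since $T_k\le t_k$, we have $\sum_k\epsilon_kT_k\le\sum_{t\le T}\sqrt{2/t}\le3\sqrt T$. The second claim now follows from Lemma 9(a).

The first claim is trivial for $T<DS^{5/3}A$. Otherwise $v=\sqrt{T/(DSA)}\ge S^{1/3}$ and $X=\tilde O(DSA\,v)$, so Lemma 9(a) and (c) apply. ∎

## C Proofs of Section 4 (Worst-Case Analysis)

### C.1 Proof of Theorem 4

Here $c$ denotes constants that depend only on $\ell$. By taking $c_\ell$ large, we may assume that $L$ and $H/\ln S$ exceed any such constant.

**Step 1: Parameters.** Since $v\le S$, we have $\Phi_1(S,v)\ge\Phi_0(S,v)$. After decreasing $\ell$ if necessary, we may therefore assume that $\ell\ge1$ and $\Phi_\ell(S,v)\ge\Phi_j(S,v)$ for all $j\le\ell$.

Put $\bar v_j=\Phi_\ell(S,v)^{F_{2j+1}}/S^{F_{2j}}$. Then $\bar v_j\ge\bar v_\ell=v$ for $j\le\ell$, and
$$\bar v_{j-1}\bar v_{j+1}=\bar v_j^3,\qquad \bar v_j/\bar v_{j-1}=\bar v_0\cdots\bar v_{j-1}/S.$$
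The ratios $\bar v_j/\bar v_{j-1}$ increase with $j$, and the last is at most 1.

Let $\beta=L^{\ell+1}$ and $\zeta=L^6\beta^\ell$. Define $a_0=\ell+1$, $a_1=\ell+2$ and $a_{j+1}=3a_j-a_{j-1}+1$. This sequence is increasing, and $a_\ell-a_{\ell-1}=\sum_{j<\ell}a_j-1$. Set
$$v_j=\bar v_j\,\zeta^{-a_j},\qquad q_j=v_j/(10v_{j-1}).$$
For large $c_\ell$, these satisfy
$$L^3\le v_\ell\le v/\zeta,\quad v_j\le v_{j-1}/\zeta,\quad q_jv_j=\zeta q_{j+1},\quad \zeta\,v_0\cdots v_{\ell-1}=10q_\ell S. \tag{15}$$

Let $N=K(A-1)$ be the number of draw pairs per layer, so that $N\le SA\le cN$. Set $G=T/(10Nv_\ell)$. Then $D/G\le10\epsilon/\zeta\le\epsilon/L$.

The environment has at most $S$ states. Its diameter is at most $(\ell+1)H+c\ln S\le D$, by travelling through $o_0$. Repeatedly travelling to one cell and staying shows that $g^*\ge1-D/G\ge1-\epsilon$. Consequently
$$\mathrm{Regret}(T)\ge\#\{\text{rounds without a stay}\}-DT/G. \tag{16}$$

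**Step 2: The good event.** With probability at least $1-\delta$, the following hold.

- **G.1** The conclusion of Lemma 3 holds. Every pair is $L/2$-accurate on every $\tau_y$. Every pair with at most two successors is $L/2$-accurate on all functions.
- **G.2** For $j<\ell$, each $y\in X_{j+1}$ and all sample sizes, the sum of $\bar p_i(y)$ over the sampled draw pairs of $X_j$ is at most $(A-1)L$.
- **G.3** For each of the $O(\ell)$ kinds of events counted below, the number $\nu$ of occurrences and the sum $\mu$ of conditional probabilities satisfy $\nu\le2\mu+L$ and $\mu\le2\nu+L$ at all times.

G.1 follows from Lemma 3 and Fact 1, since a pair with two successors has only one empirical frequency. G.3 is Fact 2.

For G.2, bound $\bar p_i(y)$ by $\sum_{n\le T}n^{-1}\mathbf 1\{\text{sample $n$ of $i$ is }y\}$. Summed over the $N$ pairs, this is a sum of independent $[0,1]$ variables with mean at most $(A-1)(1+\ln T)$, so Fact 2 applies.

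Call a pair *mature* in an episode if its initial count is at least the following threshold.

| Pair | Threshold |
|---|---|
| Deterministic | $L^2$ |
| At a slow state | $HL^2$ |
| Stay | $GL$ |
| Draw from $X_j$ | $v_j/20$ |

By Section 2.3, the number of plays of a pair while it is immature is at most twice its threshold.

Let $U_j$ count the draws from $X_j$. Let $t^*$ be the first round at which $U_j\ge Nv_j$ for some $j<\ell$. Steps 3–7 concern rounds up to $\min\{t^*,T\}$, so $U_j\le Nv_j+1$. In later episodes, or if the construction below fails, the planner returns any output satisfying (2).

**Step 3: Choosing the marks.** At the start of an episode, call a draw pair of $X_j$ *worn* if its count exceeds $\beta v_j$. Each layer has at most $N/\beta$ worn pairs.

Consider a walk that starts uniformly in $X_0$, chooses uniform draw actions and moves according to $\bar p$. It stops at a cell, or on choosing a worn or unsampled pair. By G.2, it visits any given state of $X_j$ with probability at most $L^j/K$. So it chooses a worn pair with probability at most $\sum_{j<\ell}L^j/\beta\le\ell/L^2$.

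By averaging, some starting state $x_0$ and some choice of one draw action per state achieve this bound. Mark the cells that this walk can reach, together with one fixed cell $y_0$. By (15), the number of marks is at most
$$1+\beta^\ell v_0\cdots v_{\ell-1}\le q_\ell K. \tag{17}$$

**Step 4: The planner.** For a function $J$, write $Q(i)=1-\tilde r_i+\min_q qJ$, where $q$ ranges over the plausible distributions. Let $B$ consist of the marked cells and the cells whose stay pair is immature. Let $J$ be the least nonnegative solution of
$$J(s)=\begin{cases}0,&s\in B,\\ \epsilon/2+\min_{a\ge2}Q(s,a),&s\in X_\ell\setminus B,\\ \min_aQ(s,a),&\text{otherwise.}\end{cases}$$
A fastest route to $y_0$ never stays. By G.1 and Lemma 6(c), $2\tau_{y_0}$ is therefore a supersolution. So $J$ exists and $0\le J\le2D$.

The planner returns $u=-J$. Greedy actions minimise $Q$, and $\mathcal Lu-u=1+J-\min_aQ$. We check (2) at the cells.

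- If $s\in B$, then G.1 and Lemma 6(c) give $0\le\min_aQ(s,a)\le Q(s,1)\le2D/G\le\epsilon/2$.
- If $s\notin B$, its stay pair is mature. By Lemma 6(a), a plausible distribution leaves $s$ with probability at most $C/G$. Hence $Q(s,1)\ge J(s)-CD/G>J(s)-\epsilon/2$. The greedy action is an exit, and $\min_aQ(s,a)=J(s)-\epsilon/2$.

Thus $|J-\min_aQ|\le\epsilon/2$ everywhere, so (2) holds. Moreover, stays occur only in $B$.

Empirical kernels are plausible, and unsampled pairs have $Q=0$. Following the tree to $x_0$ and then the walk of Step 3 gives
$$J(o_0)\le c\ln S+2D\ell/L^2\le H/100. \tag{18}$$

By Lemma 6(a), a mature deterministic pair $i$ leading to $y$ satisfies
$$Q(i)\ge J(y)-CD/L\ge J(y)-H/100. \tag{19}$$

Now suppose that a slow state $o$, which advances to $o'$, has a mature greedy pair. That pair has $\tilde r\le1/2$. Its plausible distributions give mass at most $3/H$ to $o'$ and at most $C/(HL)$ to states outside $\{o,o'\}$. The equation for $J(o)$ gives
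$$\tfrac12\le\tfrac3H\big(J(o)-J(o')\big)_++\tfrac{CD}{HL},$$
and hence
$$J(o)\ge J(o')+H/10. \tag{20}$$

**Step 5: Negligible events.** Call a count *negligible* if it is at most $cNL^2$. By (15), this is at most $cNv_j/L$ for every $j$. The following counts are negligible.

(a) The number of episodes, and the number of plays of immature deterministic pairs.

(b) Departures from a slow state through an immature pair, and from a cell through an immature stay. Their conditional probabilities sum to at most $2L^2SA$, so G.3 applies.

(c) Entries into the layers through $o_*$. By (b), it suffices to count departures from $o_*$ through a mature pair. In such an episode, (18)–(20) show that no mature action from $o_0$ to $o_*$ is greedy. So the visit to $o_*$ began in an earlier episode or through an immature deterministic pair.

(d) Draws from $X_j$ in episodes where the greedy pair at $o_{j+1}$ is immature. Between two draws from $X_j$, the learner must depart from $o_{j+1}$, so (a) and (b) apply.

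**Step 6: Few states choose to draw.** Call a layer state *live* in an episode unless its greedy action is a mature exit.

Let $1\le j<\ell$. Consider an episode in which the greedy pair at $o_{j+1}$ is mature and at most $Lq_{j+1}K$ states of $X_{j+1}$ are live. We claim that at most $q_jK$ states of $X_j$ have a mature draw as their greedy action.

By (19), (20) and $|J-\min_aQ|\le1/2$, every non-live $y\in X_{j+1}$ has $J(y)\ge J(o_j)+H/20$. Let $B'$ be the set of all other states of the MDP. A draw from $X_j$ has $p_i(B')\le Lq_{j+1}$.

Apply Lemma 3 to the indicator of $B'$, with $M=\lceil q_jK\rceil$. By Lemma 6(a) and (15), all but $q_jK$ mature draw pairs of $X_j$ satisfy
$$\hat p_i(B')\le Lq_{j+1}+c\sqrt{\frac{L^3q_{j+1}}{q_jv_j}}+\frac{cL}{v_j}\le\frac cL.$$
Such a pair has $Q(i)\ge J(o_j)+H/20-cD/L>J(o_j)+1$. The exit has $Q\le J(o_j)+1$, so the pair is not greedy. This proves the claim.

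**Step 7: Only the first layer can reach its limit.** Let $W_j$ count the draws that land on a state of $X_j$ that is live in the current episode.

For $j<\ell$, such a landing is followed by a draw, an immature exit, or the end of the episode or of the period considered. So $W_j\le2Nv_j$.

A live cell is marked or has an immature greedy pair. By (17) and G.3, there are at most $2q_\ell U_{\ell-1}+L$ landings on marked cells. Each other landing on a live cell is followed by a departure through an immature pair or by the end of the episode. These landings are negligible, so $W_\ell\le Nv_\ell$.

For $1\le j<\ell$, divide the draws from $X_j$ into four groups.

1. The draws in Step 5(d) are negligible.
2. Draws with an immature pair number at most $Nv_j/10$.
3. Draws in episodes with more than $Lq_{j+1}K$ live states in $X_{j+1}$ number at most $(2W_{j+1}+L)/(Lq_{j+1})\le50Nv_j/L$, by G.3.
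4. Each remaining draw starts in the set of at most $q_jK$ states from Step 6. It opens an episode, follows an entry through $o_*$, or follows a draw into that set in the same episode. By G.3, these number at most $2q_jU_{j-1}$ plus a negligible amount, that is, $Nv_j/5$ plus a negligible amount.

Adding the four groups gives $U_j<Nv_j$ for every $1\le j<\ell$.

**Step 8: The regret.** Suppose first that $t^*\le T$. By Step 7, $U_0\ge Nv_0$, so the learner departs from $o_1$ at least $Nv_0-1$ times. By G.3, it spends at least $HNv_0/3$ rounds there. Since $DT/G=10DNv_\ell\le10DNv_0/\zeta$, (16) gives
$$\mathrm{Regret}(T)\ge HNv_0/4\ge L^{-c_\ell}DSA\,\Phi_\ell(S,v).$$

Suppose instead that $t^*>T$. Each departure from a cell through a stay ends a visit that began in an earlier episode, through $o_*$, or with a landing counted in $W_\ell$. There are at most $2Nv_\ell$ such departures. By G.3, the number of stays is at most $G(4Nv_\ell+L)\le T/2$. Since $DT/G\le T/4$, (16) gives $\mathrm{Regret}(T)\ge T/4$. ∎

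### C.2 Proof of Corollary 5

1. The lower bound is Theorem 4 with $\ell=1$. For the upper bound, use the reference $(g^*,h^*)$, for which $X=\tilde O(\epsilon T)$. If $v\ge S^{1/3}$, apply Lemma 9(c). Otherwise $T/(DSA)\le v^2\le\sqrt{Sv}$, and the trivial bound $T$ suffices.

2. The reference $(1,0)$ has $V_T=0$ and $X\le DSA+2\epsilon T$, which gives the upper bound. The ratios $F_{2j}/F_{2j+1}$ increase to $1/\varphi$. For large $\ell$, we therefore have $\Phi_j(S,v)\le S^\eta\Phi_\ell(S,v)$ for all $j>\ell$. Apply Theorem 4 to the best index in $\{1,\dots,\ell\}$.

3. Take $\ell=2$, $A=2$, $D=c_2\ln S$, $T=\lceil S^{2.1}\rceil$ and $\epsilon=1/\sqrt T\le1/\sqrt{t_k}$. Then $v=\tilde\Theta(S^{0.05})$. For large $S$, Theorem 4 gives regret $\tilde\Omega(S^{1.61})$, whereas $\sqrt{DSAT}+DSA=\tilde O(S^{1.55})$. ∎

## D Useful Existing Results

**Fact 1 (Bernstein).** The mean of $n$ i.i.d. Bernoulli variables of variance $\theta$ deviates from its expectation by more than $\sqrt{2\theta x/n}+x/n$ with probability at most $2e^{-x}$. Hence a fixed pair, at a fixed sample size, fails to be $z$-accurate on a fixed function with probability at most $2Se^{-z/2}$.

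**Fact 2 (Multiplicative Chernoff bound).** Consider adapted $[0,1]$ variables with partial sums $\nu_t$, and let $\mu_t$ be the partial sums of their conditional means. Each of the statements "$\nu_t\le2\mu_t+x$ for all $t$" and "$\mu_t\le2\nu_t+2x$ for all $t$" fails with probability at most $e^{-x}$.

**Fact 3 (Maurer and Pontil, 2009).** Take $n\ge2$ i.i.d. $[0,1]$ variables with mean $r$, variance $\varsigma$, sample mean $\bar r$ and unbiased sample variance $\hat\varsigma$. With probability at least $1-5e^{-x}$,
$$|\bar r-r|\le\sqrt{\frac{2\hat\varsigma x}n}+\frac{7x}{3(n-1)}\qquad\text{and}\qquad\sqrt{\hat\varsigma}\le\sqrt\varsigma+\sqrt{\frac{2x}{n-1}}.$$
The empirical variance used by the algorithm lies in $[\hat\varsigma/2,\hat\varsigma]$.

**Fact 4 (Freedman, 1975; see Fruit et al., 2020).** Take $T$ martingale differences bounded by $b$, with total conditional variance $W$. With probability at least $1-\delta'$, their sum is at most $C\big(\sqrt{W\ln(4T/\delta')}+b\ln(4T/\delta')\big)$.

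**Fact 5 (Edmonds, 1970).** Let $\hat p$ be a monotone submodular set function, equal to 0 on the empty set and 1 on the full set. The maximum of $qf$ over distributions with $q(B)\le\hat p(B)$ for all $B$ is given by (1).

Our $\hat p_i$ meets these conditions. On nonempty sets it is a concave function of $\bar p_i(B)$. That function is maximal at 1, so it is nondecreasing. Lowering the value at the empty set to zero preserves submodularity.
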